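# How Deep Can a Cone Be Decomposed? The Case of Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition cut of depth $t$ is obtained by splitting the cone at a vertex of a polyhedron in $\mathbf R^n$ into $2^t$ cones of dimension $n-t$. We show that Porembski's procedure can reach depth $t$ only if the simplex tableau contains a $P$-matrix of order $t$. We then prove that a $t\times t$ matrix with independent, identically distributed, centered Gaussian rows is a $P$-matrix with probability at most $e^{-\gamma t^2}$, uniformly over all nonsingular covariances. Suppose that there are $m\ge 2n$ constraints. If the cone is prescribed and the other normals are independent standard Gaussian vectors, then with high probability no selection rule gets beyond depth $O(\log m)$. If all normals are such vectors, then with high probability no vertex admits a depth beyond $O(\sqrt{n\log(m/n)})$. Up to the trivial limit $n$, both orders are attained for suitable cones, right-hand sides and convex sets. The bounds are asymptotic and concern the polyhedron before cuts are added.

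**Key words:** Concave minimization, Convexity cut, Decomposition cut, $P$-matrix, Random polyhedron

## 1. Introduction

We study the limits of a method for deepening convexity cuts for the problem

$$\min\{\varphi(x)\mid x\in \mathrm P\cap\Omega\},\qquad \mathrm P=\{x\in\mathbf R^n\mid Ax\le b\},$$

where $Ax\le b$ consists of $m>n$ constraints $a_j^\top x\le\beta_j$. Let $x_0$ be a nondegenerate vertex of $\mathrm P$, and let $\mathrm K$ be a convex set whose interior contains $x_0$ but no point of $\mathrm P\cap\Omega$. The constraints binding at $x_0$ define a cone $\mathrm C(x_0)$. The intersection cut of Tuy [15] and Balas [1] passes through the points at which the edges of this cone leave $\mathrm K$. It ignores all other constraints.

Porembski [13] brings these constraints into play with his *cone decomposition procedure* (CDP). Each stage uses one further constraint to double the number of cones and to lower their dimension by one. After $t$ stages one derives a *decomposition cut* of depth $t$. In his example on the unit cube the volume removed grows from about $1/n!$ to about $1/(n-t)!$, which suggests that additional stages pay off more and more as the dimension grows. His experiments use $t\le3$ and two heuristic rules for selecting edges and constraints.

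It is therefore natural to look for better rules that lead to greater depths. We ask what depth *any* rule can reach. Call a random vector or matrix *Gaussian* if its entries are independent standard normal variables. For $m\ge 2n$ we prove that each of the following statements holds with probability at least $1-1/m$, simultaneously for all $\mathrm K$ and all rules.

1. If the normals of the cone are prescribed arbitrarily and the remaining rows of $A$ form a Gaussian matrix, then CDP stops at depth $O(\log m)$, for every $b$.
2. If $A$ is Gaussian, then CDP stops at depth $O(\sqrt{n\log(m/n)})$, for every $b$ and every vertex.
3. If $A$ is Gaussian and $b>0$ is fixed, then CDP stops at depth $O(\log m)$ at a vertex minimizing a fixed nonzero linear function.

We also show that the orders in the first two statements are attained, up to the trivial limit $n$, if $b$ is suitably chosen and $\mathrm K$ is large enough. For the first statement this holds when the cone is the orthant or has Gaussian normals. In contrast, both families of polytopes used in Section 6 of [13] have tableaux that put no restriction on the depth (Example 2.1).

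Our constants are far too weak to say anything in the dimensions tested in [13]. The results do not cover later iterations of a cutting plane algorithm, in which some constraints are cuts.

We know of no earlier bound on the depth other than $t\le\min\{n,m-n\}$. The generalized intersection cuts of Balas and Margot [2] also use nonbinding constraints, and Kazachkov et al. [11] show that the number of points needed for them can grow exponentially with the number of such constraints. That is a limit on what is affordable, whereas in our setting deeper decompositions do not exist. Random polyhedra with rotation invariant normals are a standard model in the analysis of the simplex method (cf. Borgwardt [3]).

The main step is an estimate for $P$-matrices, that is, matrices whose principal minors are all positive. Their connection with systems of $2^t$ simplicial cones goes back to Samelson, Thrall and Wesler [14]. A symmetric matrix is a $P$-matrix exactly when it is positive definite, and in the Gaussian orthogonal ensemble this has probability $e^{-\Theta(t^2)}$ (cf. Dean and Majumdar [6]). Without symmetry the property is not determined by the eigenvalues. Moreover, we need a bound that is uniform in the covariance of the rows, because the cone may be arbitrarily ill-conditioned. Theorem 3.1 provides such a bound. To our knowledge it is new even for independent entries.

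Section 2 translates the depth into a property of the tableau, and Section 3 contains the estimate for $P$-matrices. The bounds on the depth follow in Section 4, and the matching constructions in Section 5.

## 2. Cone Decomposition and $P$-Matrices

We write $[t]=\{1,\dots,t\}$ and denote by $M_U$ the principal submatrix of $M$ indexed by $U$, with $\det M_\emptyset=1$. A *basis* is a set $B$ of $n$ indices whose normals are linearly independent. It determines the point $x_B$ at which these constraints are binding, called a *pseudovertex* in [13]. The edges of the cone at $x_B$ have the directions $u_i$, $i\in B$, defined by $a_i^\top u_i=-1$ and $a_j^\top u_i=0$ for $j\in B\setminus\{i\}$.

**DEFINITION 2.1.** For distinct $i_1,\dots,i_t\in B$ and distinct $l_1,\dots,l_t\notin B$, taken in any order, the matrix

$$M=\big(a_{l_p}^\top u_{i_q}\big)_{p,q\in[t]}\tag{1}$$

is a *tableau submatrix* of order $t$. By $D(B)$ we denote the largest order of a tableau submatrix that is a $P$-matrix.

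The number $D(B)$ does not depend on $b$. Principal submatrices of $P$-matrices are $P$-matrices, so all smaller orders occur as well. If $z^\top Mz>0$ for all $z\ne0$, then $M$ is a $P$-matrix, because the real eigenvalues of its principal submatrices are positive.

We now recall CDP, started at $x_0=x_B$. By Lemma 4.1 of [13], choosing a set of edges in CDP amounts to choosing a constraint that is binding at all points constructed so far. Thus after $s$ stages one has indices $i_1,\dots,i_s\in B$ and $l_1,\dots,l_s\notin B$, and for each $U\subseteq[s]$ a pseudovertex $\tilde x_U$ with basis

$$\big(B\setminus\{i_p\mid p\in U\}\big)\cup\{l_p\mid p\in U\}.$$

In stage $s+1$ one selects $i=i_{s+1}\in B\setminus\{i_1,\dots,i_s\}$ and a constraint $l=l_{s+1}$. Let $w_U$ be the direction of the edge at $\tilde x_U$ that leaves constraint $i$, normalized by $a_i^\top w_U=-1$. The selection is admissible if the following conditions hold for all $U\subseteq[s]$.

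(A) The hyperplane $a_l^\top x=\beta_l$ meets the line $\tilde x_U+\mathbf Rw_U$ at a point $\tilde x_U+\lambda_Uw_U\in\operatorname{int}(\mathrm K)$.

(B) If $\lambda_U\ge0$, then $a_l^\top\tilde x_U<\beta_l$, and otherwise $a_l^\top\tilde x_U>\beta_l$.

(C) The new points are distinct, and exactly $n$ constraints are binding at each of them.

Condition (B) implies that $l\notin B\cup\{l_1,\dots,l_s\}$.

**PROPOSITION 2.1.** *Let $x_B$ be a nondegenerate vertex of $\mathrm P$.*

1. *No run of CDP started at $x_B$ has more than $D(B)$ stages.*
2. *Suppose that no point lies on more than $n$ of the constraint hyperplanes. Then some run has $D(B)$ stages, provided that $\operatorname{int}(\mathrm K)$ contains a sufficiently large ball around $x_B$.*

*Proof.* Let $M$ be the matrix (1) of order $s+1$, and suppose that $M_{[s]}$ is a $P$-matrix. For $U\subseteq[s]$ we have $w_U=u_i-\sum_{q\in U}\mu_qu_{i_q}$, where $\mu$ solves $M_U\mu=(a_{l_p}^\top u_i)_{p\in U}$. Schur's determinant formula gives

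$$a_l^\top w_U=\frac{\det M_{U\cup\{s+1\}}}{\det M_U}.\tag{2}$$

The point in (A) is determined by

$$\lambda_U\,a_l^\top w_U=\beta_l-a_l^\top\tilde x_U.\tag{3}$$

If (A) and (B) hold, then the right-hand side of (3) is nonzero and has the sign of $\lambda_U$. Hence (2) is positive for all $U$, and $M$ is a $P$-matrix. Part 1 follows by induction.

For part 2 select the indices of a $P$-matrix of order $D(B)$ one after another. In every stage (2) is positive, so (3) has a unique solution, and (A) holds for large $\mathrm K$. The assumption on the hyperplanes gives (C) and shows that the right-hand side of (3) is nonzero. This gives (B). □

The depth also restricts the cut. After $t$ stages, $n-t$ edges of $\mathrm C(x_0)$ are still edges of the decomposed cone at $x_0$. By condition (29) of [13], a decomposition cut that eliminates $x_0$ removes no point of these edges beyond the boundary of $\mathrm K$. It can therefore reach farther than the intersection cut on at most $D(B)$ of the $n$ edges of $\mathrm C(x_0)$.

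**EXAMPLE 2.1.** At every vertex of the unit cube the identity matrix of order $n$ is a tableau submatrix, so $D(B)=n$.

The test problems of [13] have the constraints $x\ge0$ and $A_nx\le b_n$, where the rows of $A_n$ are the cyclic shifts of $(1,2,\dots,n)$. At the origin we have $u_i=e_i$. Order the rows so that the entries $n$ lie on the diagonal. The resulting matrix has $M_{pq}=q-p$ for $q>p$ and $M_{pq}=n+q-p$ for $q\le p$. Hence

$$M+M^\top=n(I+\mathbf 1\mathbf 1^\top),$$

where $\mathbf 1$ is the vector of ones. This matrix is positive definite, and again $D(B)=n$.

## 3. Random $P$-Matrices

We use four known facts.

**(F1)** If $\psi$ is an $L$-Lipschitz function of a Gaussian vector and $s\ge0$, then each of the events $\psi\ge\mathbf E\psi+s$ and $\psi\le\mathbf E\psi-s$ has probability at most $e^{-s^2/(2L^2)}$ ([4], Theorem 5.6).

**(F2)** The spectral norm of a Gaussian $t\times t$ matrix exceeds $3\sqrt t$ with probability at most $e^{-t/2}$ ([5], Theorem II.13).

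**(F3)** A Gaussian $d\times j$ matrix with $j\le d$ factors as $N=QR$. Here $Q$ is uniformly distributed among matrices with orthonormal columns, and $R$ is upper triangular and independent of $Q$. The entries of $R$ are independent, standard normal above the diagonal, and $R_{ii}\sim\chi_{d-i+1}$. Thus $\det(N^\top N)$ is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-j+1}$ (cf. [12]).

**(F4)** Let $S_1,\dots,S_t$ be positive semidefinite $t\times t$ matrices of rank one or two with positive definite sum, and let $\Phi(y)=\det\sum_iy_iS_i$. Then the coefficient of $y_1\cdots y_t$ in $\Phi$ is at least $2^{-t}\inf_{y>0}\Phi(y)/(y_1\cdots y_t)$ (Gurvits [9], Theorem 2.4 and Example 2.3).

Let $X$ be a fixed nonsingular $t\times t$ matrix with rows $\xi_i^\top$, and let $G$ be a Gaussian $t\times t$ matrix with rows $g_i^\top$. For $U\subseteq[t]$ let $F_U$ be the determinant obtained from $X$ by replacing $\xi_i$ with $g_i$ for all $i\in U$. With $M=GX^{-1}$ we have

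$$F_U=\det M_U\det X,\qquad \det(X+G)=\sum_UF_U.$$

If $M$ is a $P$-matrix, then there is no cancellation in this sum, and therefore

$$\sum_UF_U^2\le|\det(X+G)|\,\max_U|F_U|.\tag{4}$$

We shall see that, after a suitable scaling of $X$, inequality (4) typically fails by an exponential factor. The task is to show that the exceptions have probability $e^{-\Omega(t^2)}$.

Until the proof of Theorem 3.1 we assume that

$$\eta=\tfrac1{100},\qquad t\text{ is a multiple of }4/\eta^2,\qquad k=t/2,\qquad r=\eta t.$$

We write $\Gamma=XX^\top$, $U^c=[t]\setminus U$ and $y(T)=\prod_{i\in T}y_i$. Projecting the $g_i$, $i\in U$, onto the orthogonal complement of the $\xi_i$, $i\in U^c$, we get

$$F_U^2=\det\Gamma_{U^c}\,(\det G')^2,\qquad \mathbf EF_U^2=|U|!\,\det\Gamma_{U^c},\tag{5}$$

where $G'$ is a Gaussian matrix of order $|U|$.

The first lemma provides the scaling. It is of the type used for mixed discriminants by Gurvits and Samorodnitsky [10].

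**LEMMA 3.1.** *The rows of $X$ can be multiplied by positive numbers so that, with $\Delta=\det(kI+\Gamma)$ and $Z=k!\,k^{-k}\Delta$, the following hold.*

1. *$\mathbf EF_U^2\le(e/4)^kZ$ for all $U$.*
2. *$\mathbf E\det(X+G)^2\le e\sqrt t\,Z$.*
3. *$k!\sum_{|T|=k}y(T)\det\Gamma_T\ge Z\,y([t])^{1/2}/(t+1)$ for all $y>0$.*

*Proof.* As a function of $\theta=\log y$, the expression

$$y([t])^{-1/2}\sum_Tk^{t-|T|}\,y(T)\det\Gamma_T$$

is at least a positive multiple of $e^{\|\theta\|_1/2}$, so it attains its minimum. Multiply $\xi_i$ by $\sqrt{y_i}$ for a minimizer $y$. The minimum is then attained at $y=\mathbf 1$. Thus the probability distribution $\pi(T)=k^{t-|T|}\det\Gamma_T/\Delta$ satisfies

$$\sum_T\pi(T)y(T)\ge y([t])^{1/2}\quad\text{for all }y>0.\tag{6}$$

Differentiation at $y=\mathbf 1$ gives $\sum_{T\ni i}\pi(T)=\frac12$ for every $i$.

*Part 1.* Let $R=k(kI+\Gamma)^{-1}$. Jacobi's formula for complementary minors, followed by inclusion and exclusion, yields

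$$\sum_{T\cap U=\emptyset}\pi(T)=\det R_U,\qquad\sum_{T\supseteq W}\pi(T)=\det(I-R)_W.$$

Hence the positive definite matrices $R$ and $I-R$ have all diagonal entries equal to $\frac12$. For $|U|=j$, Hadamard's inequality gives

$$\pi(U^c)\le\min\{2^{-j},2^{-(t-j)}\}=2^{-k-|j-k|}.$$

By (5) we have $\mathbf EF_U^2=Z\,\pi(U^c)\,c_j$ with $c_j=j!\,k^{k-j}/k!$. For $j\ge k$ we have $c_j\le2^{j-k}$. For $j<k$ the geometric mean of $j+1,\dots,k$ is at least $(k!)^{1/k}\ge k/e$, so $c_j\le e^{k-j}$. In both cases

$$\mathbf EF_U^2\le Z\,2^{-k}(e/2)^{|j-k|}\le(e/4)^kZ.$$

*Part 2.* For $U\ne U'$ the product $F_UF_{U'}$ is an odd function of some $g_i$ and has mean zero. Hence, by (5),

$$\mathbf E\det(X+G)^2=\sum_U|U|!\det\Gamma_{U^c}=\int_0^\infty e^{-u}\det(uI+\Gamma)\,du.$$

For $u\ge0$ the matrix $(uI+\Gamma)(kI+\Gamma)^{-1}=I+(u-k)R/k$ is positive definite with trace $u+k$. Its determinant is therefore at most $((u+k)/t)^t$. So the integral is at most

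$$\Delta e^kt!/t^t\le e\sqrt t\,e^{-k}\Delta\le e\sqrt t\,Z.$$

*Part 3.* Let $s_j=\sum_{|T|=j}\pi(T)y(T)$ and $Y=\operatorname{diag}(y)$. The polynomial $\sum_js_jz^j=\det(kI+zY^{1/2}\Gamma Y^{1/2})/\Delta$ has only real roots. By Newton's inequalities the positive sequence $(s_j)$ is log-concave. Hence there is a $z>0$ for which $s_kz^k$ is the largest term. Applying (6) to $zy$ gives $(t+1)s_kz^k\ge z^ky([t])^{1/2}$. The left-hand side in part 3 equals $Zs_k$, and the claim follows. □

The next lemma controls both factors on the right of (4). Regularizing a determinant in order to apply concentration is a familiar device (cf. Friedland et al. [7]).

**LEMMA 3.2.** *Let $Y=X'+G'$, where $X'$ is any fixed $j\times j$ matrix, $G'$ is Gaussian and $j\le t$. Then*

$$\Pr\big[(\det Y)^2>e^{3\eta t}\,\mathbf E(\det Y)^2\big]\le e^{-\eta^4t^2/2}.$$

*Proof.* Put $a=\eta^2t$ and $\psi=\log\det(YY^\top+aI)\ge\log(\det Y)^2$. The gradient of $\psi$ is $2(YY^\top+aI)^{-1}Y$. Its singular values have the form $2\sigma/(\sigma^2+a)\le a^{-1/2}$. So $\psi$ is $(1/\eta)$-Lipschitz in the Frobenius norm.

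By the Cauchy–Binet formula, $\det(YY^\top+aI)$ is the sum of $a^q(\det Y')^2$ over all square submatrices $Y'$ of $Y$, where $q$ is the number of deleted rows. Expand $\det Y'$ into products of a minor of $X'$ and a minor of $G'$. Distinct minors of $G'$ are orthogonal in $L^2$, and a minor of order $l$ has second moment $l!$.

Thus $\mathbf E\det(YY^\top+aI)$ is a linear combination of the squared minors of $X'$. A minor of order $j-l$ has the coefficient

$$\sum_{q=0}^l\binom lq^2(l-q)!\,a^q\le l!\sum_{q\ge0}\frac{(la)^q}{(q!)^2}\le l!\,e^{2\sqrt{la}}\le l!\,e^{2\eta t}.$$

In $\mathbf E(\det Y)^2$ the same minor has the coefficient $l!$. Jensen's inequality now gives $\mathbf E\psi\le\log\mathbf E(\det Y)^2+2\eta t$. Apply (F1) with $s=\eta t$. □

The left-hand side of (4) needs a different argument, because a single square Gaussian determinant is too small by an exponential factor with probability $e^{-O(t)}$. We use (F4) to pass to rectangular matrices, for which this is much less likely.

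**LEMMA 3.3.** *Let $X$ be scaled as in Lemma 3.1. With probability at least $1-6^te^{-\eta^3t^2/8}$,*

$$\sum_UF_U^2\ge(16e)^{-\eta t}(t+1)^{-2}Z.$$

*Proof.* Let $\Phi(y)=\det\sum_iy_i(\xi_i\xi_i^\top+g_ig_i^\top)$. By the Cauchy–Binet formula, the coefficient of $y_1\cdots y_t$ in $\Phi$ is $\sum_UF_U^2$, and for $y>0$

$$\Phi(y)\ge\sum_{|T|=k}y(T)\det\Gamma_T\sum_{|U|=k}y(U)\,H(T,U)^2.\tag{7}$$

Here $H(T,U)$ is the determinant of the projections of the $g_i$, $i\in U$, onto the $k$-dimensional orthogonal complement of the $\xi_i$, $i\in T$, in a fixed orthonormal basis. For fixed $T$, the projections of $g_1,\dots,g_t$ are independent Gaussian vectors in $\mathbf R^k$.

*Step 1: Large minors exist.* Fix $T$ and disjoint sets $V,W\subseteq[t]$ with $|V|=k-r$ and $|W|=2r$. Put

$$\Sigma=\sum_{J\subseteq W,\ |J|=r}H(T,V\cup J)^2.$$

Then $\Sigma$ is the Gram determinant of the vectors indexed by $V$, multiplied by $\det(N^\top N)$. The $2r\times r$ matrix $N$ consists of the components of the vectors indexed by $W$ orthogonal to those indexed by $V$. By (F3), $\Sigma$ is a product of $k$ independent variables $\chi_d^2$, with $d=r+1,\dots,k$ and $d=r+1,\dots,2r$. In particular, $\mathbf E\Sigma=k!\binom{2r}r$.

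For the integer $p=\eta r/4$ and $d>r$ we have

$$\mathbf E(\chi_d^2/d)^{-p}=\prod_{i=1}^p\frac d{d-2i}\le(1-2p/r)^{-p}\le e^{4p^2/r}.$$

Markov's inequality gives

$$\Pr[\Sigma\le e^{-\eta t}\mathbf E\Sigma]\le e^{-p\eta t+4kp^2/r}=e^{-\eta^3t^2/8}.$$

There are at most $6^t$ triples $(T,V,W)$. Hence, with the probability stated in the lemma, every triple admits a set $J\subseteq W$ with $|J|=r$ and

$$H(T,V\cup J)^2\ge e^{-\eta t}k!.\tag{8}$$

We assume this from now on.

*Step 2: A bound for all $y>0$.* Relabel the indices so that $y_1\ge\dots\ge y_t$, and fix $T$. For each subset $V'$ of $\{4r+1,\dots,t\}$ with $k-2r$ elements, apply (8) to $V=[r]\cup V'$ and $W=\{r+1,\dots,3r\}$.

The $i$th smallest element of $[r]\cup J$ equals $i$ for $i\le r$ and is at most $i+r$ for $i>r$. In both cases it is at most $2i-1$. Therefore

$$y([r]\cup J)\ge y_1y_3\cdots y_{4r-1}\ge y([4r])^{1/2}.$$

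Different sets $V'$ give different sets $V\cup J$. There are at least $2^{t-4r}/(t+1)$ sets $V'$, and the geometric mean of the numbers $y(V')$ is $(y_{4r+1}\cdots y_t)^{1/2}$. It follows that

$$\sum_{|U|=k}y(U)H(T,U)^2\ge e^{-\eta t}k!\,\frac{2^{t-4r}}{t+1}\,y([t])^{1/2}.$$

Inserting this into (7) and using part 3 of Lemma 3.1, we obtain

$$\Phi(y)\ge2^t(16e)^{-\eta t}(t+1)^{-2}Z\,y([t]).$$

Now (F4) proves the lemma. □

**THEOREM 3.1.** *There is an absolute constant $\gamma>0$ with the following property. If $t\ge1$ and the rows of the $t\times t$ matrix $M$ are independent and have a common centered normal distribution with nonsingular covariance, then*

$$\Pr[M\text{ is a }P\text{-matrix}]\le e^{-\gamma t^2}.$$

*Proof.* Write $M=GX^{-1}$, and first let $t$ be a multiple of $4/\eta^2$. Scaling the rows of $X$ by positive numbers scales the columns of $M$ and preserves the signs of its minors. We may therefore assume that Lemma 3.1 applies.

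Apply Lemma 3.2 to $X+G$ and, with $X'=0$, to each of the matrices $G'$ in (5). Together with Lemma 3.3 this shows that, outside an event of probability at most

$$(2^t+1)e^{-\eta^4t^2/2}+6^te^{-\eta^3t^2/8},\tag{9}$$

inequality (4) implies

$$(16e)^{-\eta t}(t+1)^{-2}\le e^{3\eta t}(e/4)^{t/4}(e\sqrt t)^{1/2}.$$

This is false for large $t$, since $(4+\log16)\eta<0.07$ and $\frac14\log(4/e)>0.09$. So (9) bounds the probability in question for all sufficiently large multiples of $4/\eta^2$, uniformly in $X$.

For other large $t$, pass to the leading principal submatrix whose order is the largest multiple of $4/\eta^2$ below $t$. It satisfies the same hypothesis. For the finitely many remaining $t$, the probability is at most $\Pr[M_{11}>0]=\frac12$, and we decrease $\gamma$ if necessary. □

## 4. Bounds on the Decomposition Depth

By Proposition 2.1, a bound on $D(B)$ holds for every run of CDP, whatever the set $\mathrm K$ and the selection rules. We begin with a prescribed cone, and we allow the other normals to have nonzero means.

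**THEOREM 4.1.** *Let the normals $a_i$, $i\in B$, of a basis be fixed arbitrarily. For $j\notin B$ let $a_j=\mu_j+g_j$, where the $\mu_j$ are fixed with $\|\mu_j\|\le\rho$ and the $g_j$ are independent Gaussian vectors. Then, with probability at least $1-1/m$,*

$$D(B)\le(\rho^2+6\log m)/\gamma.$$

*Proof.* Fix the indices in (1). If all $\mu_j$ vanish, then the rows of $M$ are independent centered normal vectors. Their covariance is the Gram matrix of $u_{i_1},\dots,u_{i_t}$, so Theorem 3.1 applies.

For general means, the density of $(a_{l_1},\dots,a_{l_t})$ with respect to the centered distribution has second moment $\exp\sum_p\|\mu_{l_p}\|^2\le e^{t\rho^2}$. By the Cauchy–Schwarz inequality, $M$ is a $P$-matrix with probability at most $e^{(t\rho^2-\gamma t^2)/2}$.

There are at most $m^{2t}$ choices of indices. For $t=\lceil(\rho^2+6\log m)/\gamma\rceil$ we get $\Pr[D(B)\ge t]\le m^{-t}$. □

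An algorithm selects its vertex after seeing the data. The next theorem takes this into account.

**THEOREM 4.2.** *Let $A$ be a Gaussian $m\times n$ matrix with $m>n$. Each of the following holds with probability at least $1-1/m$, with absolute implied constants.*

1. *Every basis satisfies $D(B)=O(\sqrt{n\log(em/n)})$.*
2. *Fix $b>0$ and a continuous function $f$, and let $N\ge1$ bound the expected number of vertices that are local minimizers of $f$ on $\mathrm P$. Then the bases of all these vertices satisfy $D(B)=O(\log m+\sqrt{\log N})$. For a nonzero linear function one can take $N=1$.*

*Proof.* We show in both cases that a basis of the kind considered with $D(B)\ge t$ exists with probability at most

$$N\,m^{2t}e^{-\gamma t^2},\tag{10}$$

where $N=\binom mn$ in part 1. This is at most $1/m$ as soon as $\gamma t\ge6\log m$ and $\gamma t^2\ge2\log N$.

*Part 1.* Condition on the rows in $B$, apply Theorem 3.1, and sum over all bases and all choices of indices. This gives (10), and $\log N\le n\log(em/n)$. If $\log(em/n)\le n$, then also $\log m\le2\sqrt{n\log(em/n)}$, and the assertion follows. Otherwise it follows from $D(B)\le n$.

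*Part 2.* Almost surely all vertices are nondegenerate. Thus $x_B$ is a locally minimizing vertex if and only if two events occur:

- $\mathcal L_B$: the point $x_B$ is a local minimizer of $f$ on its cone;
- $\mathcal F_B$: we have $a_j^\top x_B\le\beta_j$ for all $j\notin B$.

Condition on the matrix $A_B$ of the rows in $B$. This decides $\mathcal L_B$. The inequalities in $\mathcal F_B$ become independent, and each has probability at least $\frac12$ because $\beta_j>0$. For a given tableau submatrix $M$, drop the $t$ inequalities belonging to its rows. Theorem 3.1 yields

$$\Pr[\mathcal F_B,\ M\text{ is a }P\text{-matrix}\mid A_B]\le2^te^{-\gamma t^2}\Pr[\mathcal F_B\mid A_B].$$

There are at most $(n(m-n))^t$ choices of $M$, and $2n(m-n)\le m^2$. Integrating over $\mathcal L_B$ and summing over $B$ gives (10).

If $f(x)=c^\top x$ with $c\ne0$ has two minimizing vertices, then $c$ lies in the span of $n-1$ rows of $A$. This has probability zero, so we may take $N=1$. □

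These bounds are specific to the doubling scheme of CDP. They do not extend to all $N$-sets in the sense of Definition 2.2 of [13]. For instance, let the hyperplanes be in general position, and suppose that one nonbinding constraint meets $s$ edges of $\mathrm C(x_0)$. Then $x_0$ and the $s$ intersection points are the vertices of a simplex and form an $N$-set whose cones have dimension $n-s$. For the orthant and a Gaussian normal, $s$ is about $n/2$.

## 5. Sharpness of the Bounds

We now construct large $P$-submatrices. Every basis belongs to a vertex for some right-hand side in general position. By part 2 of Proposition 2.1, the lower bounds below are therefore depths that CDP reaches for suitable $b$ and $\mathrm K$.

**LEMMA 5.1.** *Let $X$ be a $t\times t$ matrix with $\|X\|\le3\sqrt t$ and $|\det X|\ge(\sqrt t/5)^t$, and let $g$ be a Gaussian vector. For each $i\in[t]$, the density of $X^{-\top}g$ is everywhere at least $e^{-13t}$ times the density of $e_i+g/(5\sqrt t)$.*

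*Proof.* At the point $\tau$ the ratio of the two densities is

$$|\det X|\,(25t)^{-t/2}\exp\Big(\tfrac12\big(25t\|\tau-e_i\|^2-\|X^\top\tau\|^2\big)\Big).$$

Since $\|X^\top\tau\|^2\le18t+18t\|\tau-e_i\|^2$, this is at least $25^{-t}e^{-9t}\ge e^{-13t}$. □

By (F2), the matrix $I+G/(5\sqrt t)$ has a positive definite symmetric part with probability at least $1-e^{-t/2}$. Applying the lemma to each row, with $X=\sqrt t\,I$, shows that a Gaussian $t\times t$ matrix is a $P$-matrix with probability at least $e^{-14t^2}$. So the exponent in Theorem 3.1 has the right order.

**THEOREM 5.1.** *Let $m\ge2n$, fix $B$, and let the rows outside $B$ form a Gaussian matrix. Suppose that either $A_B=-I$, or $A_B$ is Gaussian and independent of the other rows. Then, with probability tending to one as $n\to\infty$,*

$$D(B)\ge t:=\min\{n,\lfloor(\log m)/14\rfloor\}.$$

*Proof.* Fix $t$ indices in $B$. We first show that, up to a common positive factor, the vectors $(a_j^\top u_{i_q})_{q\in[t]}$, $j\notin B$, are independent copies of $X^{-\top}g$ with $X$ as in Lemma 5.1.

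*Case 1:* If $A_B=-I$, take $X=\sqrt t\,I$.

*Case 2:* Let $A_B$ be Gaussian, and let $A_1$ consist of the $t$ chosen rows. Let the columns of $Q$ be an orthonormal basis of the space orthogonal to the other $n-t$ rows in $B$, chosen as a function of those rows. Then $X=-A_1Q$ is Gaussian, and the $u_{i_q}$ are the columns of $QX^{-1}$. Conditionally on $A_B$, the vectors above have the required form.

The norm condition holds with probability tending to one by (F2). The variable $\log(\chi_d^2/d)$ has mean and variance $O(1/d)$. By (F3) and Chebyshev's inequality, $\log(\det X)^2\ge\log t!-t\ge t\log(t/25)$ with probability tending to one. This is the determinant condition.

In either case, form $t$ disjoint groups of $\lfloor m/(2t)\rfloor$ rows outside $B$. By Lemma 5.1, the vector of a row in group $i$ can be generated as a mixture: with probability $e^{-13t}$ the row is *marked*, and its vector is drawn as $e_i+g/(5\sqrt t)$. The probability that some group has no marked row is at most

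$$t\exp\big(-\lfloor m/(2t)\rfloor\,m^{-13/14}\big)\to0.$$

The first marked rows of the groups give a matrix distributed as $I+G/(5\sqrt t)$. This is a $P$-matrix with probability tending to one. □

To attain the larger order in Theorem 4.2 we must also search among the bases.

**THEOREM 5.2.** *Let $A$ be a Gaussian $m\times n$ matrix with $m\ge2n$, and let $q=\lfloor m/(2n)\rfloor$. With probability tending to one as $n\to\infty$, some basis satisfies*

$$D(B)\ge t:=\Big\lfloor\min\Big\{\frac n4,\ \frac{\sqrt{n\log(2q)}}{120}\Big\}\Big\rfloor.$$

*Consequently $\max_BD(B)=\Theta\big(\min\{n,\sqrt{n\log(m/n)}\}\big)$ with probability tending to one.*

*Proof.* We first obtain a small probability of success from a second moment estimate and then amplify it by concentration, in the manner of Frieze [8].

*Step 1: Reduction to a singular value.* Form $n$ disjoint groups of $2q$ rows. Split each of the first $t$ groups into $q$ pairs $(a,a')$, and put $v=(a-a')/\sqrt2$ and $v'=(a+a')/\sqrt2$. All vectors $v$ and $v'$ are independent and Gaussian.

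A *selection* $\omega$ consists of one pair from each of the first $t$ groups and one row from each of the last $n-t$ groups. Let $A_\omega,A'_\omega,V_\omega,V'_\omega$ be the $t\times n$ matrices of the selected vectors $a,a',v,v'$. Let the columns of $Q=Q_\omega$ be an orthonormal basis of the space orthogonal to the $n-t$ selected single rows.

Almost surely these single rows and the rows of $A_\omega$ form a basis. It has the tableau submatrix $M=-A'_\omega Q(A_\omega Q)^{-1}$. For $w=A_\omega Qz$ we have

$$2\,w^\top Mw=\|V_\omega Qz\|^2-\|V'_\omega Qz\|^2.$$

So $M$ is a $P$-matrix if $\sigma_{\min}(V_\omega Q)>\|V'_\omega Q\|$. Put

$$h=\max_\omega\sigma_{\min}(V_\omega Q_\omega).$$

This number does not depend on the choice of the orthonormal bases. A maximizing $\omega$ can be chosen independently of the vectors $v'$. By (F2) it therefore suffices to prove that $h>3\sqrt t$ with probability tending to one.

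*Step 2: A change of measure.* Condition on the last $n-t$ groups. Then $h$ is a 1-Lipschitz function of the Gaussian vector $\mathbf v\in\mathbf R^{tqn}$ that lists all vectors $v$.

Draw $\omega$ uniformly, and draw $Q$ uniformly among the orthonormal bases of the corresponding space. Define $\mathbf s\in\mathbf R^{tqn}$ by placing $9\sqrt t\,Qe_i$ in the position of the pair selected from group $i$, for $i\in[t]$, and zeros elsewhere. Replacing $\mathbf v$ by $\mathbf v+\mathbf s$ turns $V_\omega Q$ into $G+9\sqrt t\,I$ with $G$ Gaussian. By (F2), $h(\mathbf v+\mathbf s)\ge6\sqrt t$ with probability at least $\frac12$ when $t\ge2$.

The density of $\mathbf v+\mathbf s$ with respect to the distribution of $\mathbf v$ has second moment $\kappa=\mathbf E\exp\langle\mathbf s,\tilde{\mathbf s}\rangle$, where $\tilde{\mathbf s}$ comes from an independent draw $(\tilde\omega,\tilde Q)$. The Cauchy–Schwarz inequality gives

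$$\Pr[h(\mathbf v)\ge6\sqrt t]\ge\frac1{4\kappa}.\tag{11}$$

*Step 3: The mean of $\kappa$.* We now average over the last $n-t$ groups as well. Let $\ell$ be the number of these groups in which $\omega$ and $\tilde\omega$ differ. Let $J\subseteq[t]$ be the set of groups in which they select the same pair. Then

$$\langle\mathbf s,\tilde{\mathbf s}\rangle=81t\sum_{i\in J}\langle Qe_i,\tilde Qe_i\rangle.$$

*Case 1: $\ell\ge n/4$.* Fix $\omega$, $\tilde\omega$ and their common single rows. Then $Q$ and $\tilde Q$ are independent and uniformly distributed orthonormal systems in a space of dimension $t+\ell$.

By (F3) there is a Gaussian $(t+\ell)\times t$ matrix $N$ in this space, independent of $Q$, with $\mathbf E[Ne_i\mid Q,\tilde Q]=c_i\tilde Qe_i$. Here $c_i=\mathbf E\chi_{t+\ell-i+1}\ge\sqrt\ell$, because a $\chi$ variable has variance at most one. Jensen's inequality gives

$$\mathbf E\,e^{\langle\mathbf s,\tilde{\mathbf s}\rangle}\le\mathbf E\exp\Big(81t\sum_{i\in J}\frac{\langle Qe_i,Ne_i\rangle}{c_i}\Big)\le\exp\Big(\frac{|J|(81t)^2}{2\ell}\Big)\le(2q)^{|J|},$$

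where we used $2\cdot81^2<120^2$. Each $i\in[t]$ lies in $J$ independently with probability $1/q$. Hence this case contributes at most $\mathbf E(2q)^{|J|}\le3^t$.

*Case 2: $\ell<n/4$.* The selections then agree in more than two thirds of the last $n-t\ge3n/4$ groups. Apply Markov's inequality to $2q$ raised to the number of agreements. Since $2-\frac1{2q}\le(2q)^{3/5}$ for all integers $q\ge1$, this case has probability at most

$$\Big(\big(2-\tfrac1{2q}\big)(2q)^{-2/3}\Big)^{n-t}\le(2q)^{-n/20}.$$

We always have $\langle\mathbf s,\tilde{\mathbf s}\rangle\le81t^2\le\frac n{20}\log(2q)$. So this case contributes at most 1.

*Step 4: Amplification.* We have shown that $\mathbf E\kappa\le3^t+1$. Thus, with probability tending to one, the last $n-t$ groups are such that $4\kappa\le e^{2t}$. Condition on such groups. By (11), $\Pr[h\ge6\sqrt t]\ge e^{-2t}$, and (F1) forces $\mathbf Eh\ge4\sqrt t$. A second application of (F1) gives $\Pr[h\le3\sqrt t]\le e^{-t/2}$, as required.

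The last assertion follows from Theorem 4.2 and $m/n\le(2q)^2$. □

Finally, we return to the cube of Example 6.1 in [13] and determine how much of its depth survives a perturbation.

**EXAMPLE 5.1.** Let $\sigma=\sigma(n)>0$, let $G$ be a Gaussian $n\times n$ matrix, and let $B$ be the basis of the origin in

$$\mathrm P_\sigma=\{x\in\mathbf R^n\mid x\ge0,\ (I+\sigma G)x\le\mathbf 1\}.$$

With probability tending to one as $n\to\infty$,

$$D(B)=\Theta\big(\min\{n,\ \sigma^{-2}+\log n\}\big).$$

The upper bound is Theorem 4.1 with $\rho=1/\sigma$, after the perturbed rows are divided by $\sigma$. For the lower bound of order $\log n$, use the proof of Theorem 5.1 with the first $t=\lfloor(\log n)/14\rfloor$ columns and the last $n-t$ rows of $I+\sigma G$. Up to the factor $\sigma$, these form a Gaussian matrix. If $\sigma^{-2}\ge\log n$, take instead the leading block of order $t=\min\{n,\lfloor\sigma^{-2}/10\rfloor\}$. Since $3\sigma\sqrt t<1$, this block is a $P$-matrix with probability tending to one, by (F2).

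Thus the cube itself permits $n$ stages of cone decomposition, whereas for any fixed $\sigma>0$ only $\Theta(\log n)$ of them remain at the origin.
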